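# Conjugate Directions and Conjugate Planes for Vector Optimization: Sharp Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace minimization was brought into multiobjective optimization because conjugate gradient directions need not be conjugate for all objectives, even on quadratics. This leaves open how much conjugacy a better choice of directions, or a richer choice of subspaces, could recover.

We answer this question for $m\ge2$ strongly convex quadratics in $n$ variables. Put $r=\lceil m/2\rceil$. The largest number of directions conjugate for all Hessians that can be guaranteed is $\lceil n/r\rceil$, up to an additive error of at most two. There is no error if $r$ is a power of two or $2r$ divides $n$. The corresponding number of planes is $1+\lfloor (n-2)/m\rfloor$, exactly for even $m$ and to within two for odd $m$. Thus, for three objectives and $n\to\infty$, conjugate lines are guaranteed to span one half of the dimensions and conjugate planes two thirds. No larger fixed subspace dimension does better. The upper bounds come from explicit polynomial examples. The existence proofs are topological and nonconstructive.

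**Keywords:** multiobjective optimization; conjugate directions; subspace techniques; simultaneous diagonalization

## 1. Introduction

A strongly convex quadratic multiobjective problem has the form

$$\min_{x\in\mathbb R^n}\,(F_1(x),\dots,F_m(x)),\qquad F_i(x)=\tfrac12\langle x,A_ix\rangle+\langle b_i,x\rangle, \tag{MOP}$$

with symmetric positive definite matrices $A_i$. For one objective, a basis of conjugate directions splits the problem into $n$ independent line searches.

Following the steepest descent method of Fliege and Svaiter [3], Lucambio Pérez and Prudente [4] carried nonlinear conjugate gradient methods over to several objectives, without a guarantee of conjugacy. Fukuda, Graña Drummond and Masuda [5] obtained finite termination, given a basis that is conjugate for every $A_i$. The subspace minimization Barzilai–Borwein method (SMBBMO), presented by Mahgoob [1] and earlier by Chen, Tang and Yang [2], does without conjugacy. Like the method of Yuan and Stoer [6], it minimizes a model over a plane, and all objectives share one $2\times2$ curvature matrix up to scaling. Richer subspaces are proposed in [1] as an improvement.

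We ask how far any such improvement can go in restoring conjugacy. Lower bounds on convergence rates [7, 8] do not address this question. Two Hessians always have a common conjugate basis, and the tuples that have one are well understood [9]. For arbitrary tuples, the greedy argument of Knill, Laflamme and Viola [10] gives $\lceil n/m\rceil$ conjugate directions. Choosing a generalized eigenvector of two of the forms at each stage improves this to $\lceil n/(m-1)\rceil$.

The closest general result that we know is due to Blagojević and Karasev [11]. Their main criterion gives $k$ directions if $\prod_{j<l}(\xi_j+\xi_l)^m$ lies outside the ideal $(\xi_1^n,\dots,\xi_k^n)$ over $\mathbb F_2$. Let $M$ be the largest power of two not exceeding $m$. The product is divisible by the Vandermonde determinant of $\xi_1^M,\dots,\xi_k^M$, so the criterion gives at most $\lceil n/M\rceil$ directions.

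Let $N_p(n,m)$ be the largest number of mutually conjugate $p$-dimensional subspaces that exist for every instance of (MOP), and put $r=\lceil m/2\rceil$. For $m\ge2$ we prove the following.

- **Directions.** We have $2\lfloor n/(2r)\rfloor\le N_1(n,m)\le\lceil n/r\rceil$, with equality on the right when $r$ is a power of two. So passing from $2r-1$ to $2r$ objectives costs essentially nothing. The constant $1/r$ exceeds those of the arguments above for every $m\ge4$ such that $m+1$ is not a power of two.

- **Planes and richer subspaces.** We have $N_p(n,m)\le1+\lfloor 2(n-p)/(mp)\rfloor$, with equality when $m$ and $p$ are even. For odd $m$ and $p=2$ the bound is attained to within two. Asymptotically, planes therefore span more than lines exactly when $m$ is odd, and no fixed $p>2$ improves on planes.

- **Approximate conjugacy.** On explicit instances, any family that exceeds the last bound by one subspace is arbitrarily close to linear dependence in the metric of some objective.

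Several ingredients have earlier sources. Our first example is a vector-valued version of Hopf's polynomial multiplication [12], and the second uses the Wronskian count of Eisenbud and Harris [14]. The existence proofs follow the scheme of [11], but replace mod 2 classes of lines by integer classes of planes, as is done in real enumerative geometry [15]. Dyson's constant term was used in a related way by Karasev and Petrov [16].

Section 2 fixes definitions and tools. Section 3 constructs the examples, and Section 4 proves the matching existence results. Section 5 draws consequences for descent methods, and Section 6 concludes.

## 2. Preliminaries

We write $[m]=\{1,\dots,m\}$ and $\|x\|_A=\sqrt{\langle x,Ax\rangle}$. The set of symmetric positive definite matrices is $\mathbb S^n_{++}$. Throughout, $m\ge2$, $r=\lceil m/2\rceil$ and $1\le p\le n$.

### 2.1 Conjugacy Concepts

**Definition 2.1.** Subspaces $\Omega_1,\dots,\Omega_k$ of $\mathbb R^n$ are *conjugate* for $A_1,\dots,A_m\in\mathbb S^n_{++}$ if
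$$\langle u,A_iv\rangle=0\qquad\text{for all } i\in[m],\ u\in\Omega_j,\ v\in\Omega_l,\ j\ne l .$$
Nonzero vectors are conjugate if the lines they span are. The number $N_p(n,m)$ is the largest $k$ such that every tuple $(A_1,\dots,A_m)$ has $k$ conjugate subspaces of dimension $p$.

Conjugate subspaces are linearly independent. Restricting the forms to a subspace shows that $N_p(n,m)$ is nondecreasing in $n$.

**Definition 2.2.** The *degree of conjugacy* of nonzero subspaces $\Omega_1,\dots,\Omega_k$ is
$$\gamma=\min_{i\in[m]}\ \min\Big\{\big\|\textstyle\sum_ju_j\big\|_{A_i}^2:\ u_j\in\Omega_j,\ \sum_j\|u_j\|_{A_i}^2=1\Big\}.$$

The inner minimum is the least eigenvalue of the $A_i$-Gram matrix formed from $A_i$-orthonormal bases of the $\Omega_j$. This matrix has unit diagonal. Hence $\gamma\le1$, with equality exactly for conjugate subspaces. If $I\preceq A_i\preceq\kappa I$ for all $i$, then any Euclidean-orthogonal subspaces have $\gamma\ge1/\kappa$.

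### 2.2 Complex Equations for Real Subspaces

**Lemma 2.3.** Let $A\in\mathbb S^n_{++}$, $z=u+\mathrm iv$ and $z'=u'+\mathrm iv'$, with $u,v,u',v'\in\mathbb R^n$.

1. If $z\ne0$ and $z^\top Az=0$, then $\langle u,Av\rangle=0$ and $\|u\|_A=\|v\|_A>0$.
2. If $z^\top Az'$ and $z^\top A\bar z'$ are real, then $\langle u,Av'\rangle=\langle v,Au'\rangle=0$.
3. If both numbers vanish, then also $\langle u,Au'\rangle=\langle v,Av'\rangle=0$.

*Proof.* Separate real and imaginary parts. ∎

Let $S$ be the unit sphere of $\mathbb C^n$. A continuous function $\phi:S^K\to\mathbb C$ has *weight* $w_1\xi_1+\dots+w_K\xi_K$, where $w\in\mathbb Z^K$, if
$$\phi(\omega_1z_1,\dots,\omega_Kz_K)=\omega_1^{w_1}\cdots\omega_K^{w_K}\,\phi(z_1,\dots,z_K)\qquad\text{whenever all }|\omega_j|=1.$$
Thus $z_j^\top Az_l$ has weight $\xi_j+\xi_l$, and $z_j^\top A\bar z_l$ has weight $\xi_j-\xi_l$.

**Lemma 2.4.** Finitely many such functions have a common zero if the product of their weights lies outside the ideal $\mathcal I=(\xi_1^n,\dots,\xi_K^n)$ of $\mathbb Z[\xi]$.

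*Proof.* We use standard facts on characteristic classes [18]. The space $(\mathbb{CP}^{n-1})^K$ has cohomology ring $\mathbb Z[\xi]/\mathcal I$. Each function is a section of a complex line bundle over this space, whose first Chern class is the weight. The Euler class of the direct sum is the product of the weights. A bundle with a nowhere vanishing section has zero Euler class. ∎

## 3. Problems with Few Conjugate Subspaces

### 3.1 Choice of Hessians for Directions

Let $h=\lceil n/r\rceil$ and $\kappa>1$. Consider the polynomials $x:\mathbb R\to\mathbb R^h$ of degree less than $r$, with the Euclidean norm
$$\|x\|^2=\sum_{i=1}^m\|x(i)\|^2 .$$
They form a space of dimension $rh\ge n$. Identify $\mathbb R^n$ isometrically with a subspace of it, and define the Hessians by
$$\|x\|_{A_i}^2=\|x\|^2+(\kappa-1)\|x(i)\|^2,\qquad i\in[m]. \tag{1}$$
Then $I\preceq A_i\preceq\kappa I$.

**Theorem 3.1.** The Hessians (1) have the following properties.

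1. They have at most $h$ conjugate directions.
2. Let $k_0=mh/(m-r+1)$, which is less than $2h$. Any $k>k_0$ directions satisfy
$$\gamma\le\frac{C_m}{\kappa}\cdot\frac{k}{k-k_0},$$
where $C_m$ depends only on $m$.

*Proof.* (1) Let $x$ and $y$ be conjugate. Summing the relations $\langle x,A_iy\rangle=0$ over $i$ gives $(m+\kappa-1)\langle x,y\rangle=0$. Hence $\langle x(i),y(i)\rangle=0$ for every $i\in[m]$. The polynomial $\langle x(t),y(t)\rangle$ has degree at most $2r-2<m$, so it vanishes identically.

Given conjugate directions $d_1,\dots,d_k$, choose a real $t$ at which none of them vanishes. The vectors $d_j(t)\in\mathbb R^h$ are nonzero and pairwise orthogonal, so $k\le h$.

(2) By Lagrange interpolation there is $\delta\in(0,1]$, depending only on $m$, such that $\max_{i\in J}\|x(i)\|\ge\delta\|x\|$ for every $r$-element set $J\subseteq[m]$. Normalize $\|d_j\|=1$. Each $d_j$ then satisfies $\|d_j(i)\|\ge\delta$ for at least $m-r+1$ indices $i$. So some index $i$ has this property for $k'\ge kh/k_0>h$ directions, say $d_1,\dots,d_{k'}$.

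The map $a\mapsto\sum_ja_jd_j(i)$ on $\mathbb R^{k'}$ has a kernel of dimension at least $k'-h$. The positive semidefinite form $a\mapsto\|\sum_ja_jd_j\|^2$ has trace $k'$. The kernel therefore contains a unit vector $a$ with
$$\Big\|\sum_ja_jd_j\Big\|_{A_i}^2=\Big\|\sum_ja_jd_j\Big\|^2\le\frac{k'}{k'-h}\le\frac k{k-k_0}.$$
On the other hand, $\sum_ja_j^2\|d_j\|_{A_i}^2\ge1+(\kappa-1)\delta^2\ge\kappa\delta^2$. Take $C_m=\delta^{-2}$. ∎

By part 2, once $k$ exceeds $k_0$ by a fixed factor, no choice of directions beats an arbitrary orthonormal family by more than a factor independent of $n$ and $\kappa$.

### 3.2 Choice of Hessians for Subspaces

Now identify $\mathbb R^n$ with the real polynomials of degree less than $n$, normed by the Euclidean norm of the coefficients. For $\varepsilon>0$ define
$$(T_if)(t)=f(i+\varepsilon t),\qquad A_i=T_i^\top T_i,\qquad i\in[m]. \tag{2}$$

**Theorem 3.2.** Suppose that $n<p+\tfrac12mp(k-1)$.

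1. For the Hessians (2), the supremum of $\gamma$ over all families of $k$ subspaces of dimension $p$ tends to zero as $\varepsilon\to0$.
2. Lebesgue-almost every tuple of Hessians has no $k$ conjugate subspaces of dimension $p$.

*Proof.* (1) A $p$-dimensional space $Q$ of our polynomials has a basis with distinct degrees $e_1,\dots,e_p$. Its Wronskian $W_Q$ is defined up to a nonzero factor. It is a nonzero polynomial, and
$$\deg W_Q=\sum_je_j-\binom p2\le p(n-p). \tag{3}$$

Suppose that along a sequence $\varepsilon\to0$ there are subspaces $\Omega_1^\varepsilon,\dots,\Omega_k^\varepsilon$ with $\gamma\ge\gamma_0>0$. Choose an orthonormal basis of each $T_i\Omega_j^\varepsilon$. After passing to a subsequence, it converges to a basis of a space $Q_{ij}$.

For fixed $i$, the Gram matrix of the $pk$ limit vectors is at least $\gamma_0I$. Hence $Q_{i1},\dots,Q_{ik}$ are independent. The degrees of any $pk$ independent polynomials sum to at least $\binom{pk}2$. By (3),
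$$\sum_{j=1}^k\deg W_{Q_{ij}}\ge\binom{pk}2-k\binom p2=\tfrac12p^2k(k-1). \tag{4}$$

A nonzero multiple of $W_{\Omega_j^\varepsilon}(i+\varepsilon t)$ converges coefficientwise to $W_{Q_{ij}}(t)$. Let $R>0$ exceed the moduli of all zeros of these limits. By Hurwitz's theorem, for small $\varepsilon$ the polynomial $W_{\Omega_j^\varepsilon}$ has $\deg W_{Q_{ij}}$ zeros, counted with multiplicity, in the complex disc of radius $R\varepsilon$ about the node $i$. These $m$ discs are disjoint for small $\varepsilon$. So (3) gives
$$\sum_{i=1}^m\deg W_{Q_{ij}}\le p(n-p). \tag{5}$$
Summing (4) over $i$ and (5) over $j$ yields $\tfrac12mp(k-1)\le n-p$, a contradiction.

(2) Independent $k$-tuples of $p$-dimensional subspaces, if there are any, form a manifold of dimension $kp(n-p)$. For each of them, conjugacy imposes $\tfrac12mp^2k(k-1)>kp(n-p)$ independent linear conditions on $(A_1,\dots,A_m)$. The tuples that have such subspaces thus lie in a smooth image of a manifold of lower dimension than the space of all tuples. This image is a null set. ∎

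## 4. Existence Analysis

### 4.1 Two Nonzero Coefficients

To apply Lemma 2.4, we need monomials in which all exponents are small.

**Lemma 4.1.** Let $e_{jl}=e_{lj}$ be nonnegative integers for $j\ne l$ in $[K]$. In $\prod_{j<l}(y_j-y_l)^{2e_{jl}}$, the coefficient of $\prod_jy_j^{\sum_{l\ne j}e_{jl}}$ is nonzero.

*Proof.* On the torus $|y_1|=\dots=|y_K|=1$ we have $(y_j-y_l)^2=-y_jy_l|y_j-y_l|^2$. Up to sign, the coefficient is therefore the mean of $\prod_{j<l}|y_j-y_l|^{2e_{jl}}$ over the torus, which is positive. ∎

When all $e_{jl}=r$, this mean equals $(Kr)!/(r!)^K$ by Dyson's constant term identity [19].

Odd powers need another argument. The symmetrized polynomial in the next proof is known in physics as the Moore–Read wave function [17].

**Lemma 4.2.** Let $m$ be odd, let $k\ge2$ be even, and put $e=(m(k-1)-1)/2$. The coefficient of $(y_1\cdots y_k)^e$ in the polynomial
$$\Psi(y)=\frac{\prod_{j<l}(y_j-y_l)^m}{\prod_{\nu=1}^{k/2}(y_{2\nu-1}-y_{2\nu})}$$
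is nonzero.

*Proof.* Averaging $\Psi$ over all permutations of the variables does not change this coefficient. The numerator is antisymmetric, so the average is a nonzero multiple of
$$\prod_{j<l}(y_j-y_l)^m\ \operatorname{Pf}\Big[\frac1{y_j-y_l}\Big].$$
Here $\operatorname{Pf}$ is the Pfaffian, and diagonal entries are zero.

Put $y_j=\exp(2\mathrm i\theta_j)$ with $|\theta_j|<\pi/2$. Then $y_j-y_l=2\mathrm i\exp(\mathrm i\theta_j+\mathrm i\theta_l)\sin(\theta_j-\theta_l)$, and the exponential factors multiply to $(y_1\cdots y_k)^e$. The coefficient is thus a nonzero multiple of the integral of the symmetric real function
$$G(\theta)=\prod_{j<l}\sin^m(\theta_j-\theta_l)\ \operatorname{Pf}\Big[\frac1{\sin(\theta_j-\theta_l)}\Big].$$
It suffices to show that $G$ has no zero on the connected set $\theta_1<\dots<\theta_k$.

With $\tau_j=\tan\theta_j$ we have $\sin(\theta_j-\theta_l)=\cos\theta_j\cos\theta_l\,(\tau_j-\tau_l)$. So we must show that the skew-symmetric matrix $C=[1/(\tau_j-\tau_l)]$ is nonsingular. For $D=\operatorname{diag}(\tau)$, a direct calculation gives the Calogero–Moser relation
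$$DC-CD=\mathbf 1\mathbf 1^\top-I .$$
If $Cx=0$, it follows that $\langle\mathbf 1,x\rangle^2=\|x\|^2$. Hence $\ker C$ contains no nonzero vector orthogonal to $\mathbf 1$, and its dimension is at most one. A skew-symmetric matrix of even order has even nullity, so $\ker C=\{0\}$. ∎

### 4.2 Subspaces of Even Dimension

**Proposition 4.3.** Let $A_1,\dots,A_{2r}\in\mathbb S^n_{++}$, let $p$ be even, and let $s\in[2r]$. If
$$n\ge p+rp(k-1)+s-1,$$
then there are $k$ conjugate subspaces of dimension $p$. If $p=2$, they can be chosen so that the forms $A_1,\dots,A_s$ are proportional on each of them.

*Proof.* Write $p=2q$, and divide $K=qk$ unknown vectors $z_j\in S$ into $k$ groups of size $q$. Impose the following equations:

- $z_j^\top A_iz_j=0$ for all $j$ and all $i\in[s]$;
- $z_j^\top A_1z_l=z_j^\top A_1\bar z_l=0$ for $j<l$ in the same group;
- $z_j^\top A_iz_l=z_j^\top A_i\bar z_l=0$ for $j<l$ in different groups and all $i\in[2r]$.

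With $y_j=\xi_j^2$, the product of the weights is
$$\Pi=\prod_j(2\xi_j)^s\prod_{\text{same group}}(y_j-y_l)\prod_{\text{different groups}}(y_j-y_l)^{2r}.$$
Multiply $\Pi$ by $\prod_{\text{same group}}(y_j-y_l)$. By Lemma 4.1, the result contains the monomial in which every $\xi_j$ has exponent
$$s+2(q-1)+2rq(k-1)\le n-1 .$$
This multiple of $\Pi$ lies outside $\mathcal I$, and hence so does $\Pi$. Lemma 2.4 provides a solution $z_j=u_j+\mathrm iv_j$.

By Lemma 2.3, the $2K$ vectors $u_j,v_j$ are nonzero and $A_1$-orthogonal. The vectors of each group therefore span a $p$-dimensional subspace, and these subspaces are conjugate. If $p=2$, each of $A_1,\dots,A_s$ restricts to a positive multiple of the identity in the basis $u_j,v_j$. ∎

### 4.3 Planes for an Odd Number of Objectives

Proposition 4.3 treats an odd $m$ as if it were $m+1$. For directions this loss is unavoidable, by Theorem 3.1. For planes we avoid it by dropping a few equations and regrouping the real vectors.

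**Proposition 4.4.** Let $m\ge3$ be odd and let $k\ge2$ be even. If $n\ge mk+1$, then every $m$-tuple of Hessians has $k$ conjugate planes.

*Proof.* For $z_1,\dots,z_k\in S$ and all $i\in[m]$, impose
$$z_j^\top A_iz_l=0\quad(j\le l),\qquad z_j^\top A_i\bar z_l=0\quad(j<l),$$
but omit the $k/2$ equations $z_{2\nu-1}^\top A_m\bar z_{2\nu}=0$. The product of the weights is
$$\prod_j(2\xi_j)^m\ \prod_\nu(\xi_{2\nu-1}+\xi_{2\nu})\ \Psi(\xi_1^2,\dots,\xi_k^2).$$
Consider the monomial $\prod_j\xi_j^{m+2e}\prod_\nu\xi_{2\nu}$, with $e$ as in Lemma 4.2. The parities of its exponents force the choice of $\xi_{2\nu}$ in each middle factor. Its coefficient is therefore nonzero by that lemma. Its largest exponent is $m+2e+1=mk\le n-1$, so Lemma 2.4 provides a solution.

Multiplying any $z_j$ by a unit complex number preserves all the equations. We use this freedom to make each omitted quantity $z_{2\nu-1}^\top A_m\bar z_{2\nu}$ real. Write $z_j=u_j+\mathrm iv_j$. No equation for $A_1$ was omitted, so the $2k$ real vectors are independent. Take the $k$ planes
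$$\operatorname{span}\{u_{2\nu-1},u_{2\nu}\},\qquad\operatorname{span}\{v_{2\nu-1},v_{2\nu}\},\qquad\nu=1,\dots,k/2 .$$
Two planes with different $\nu$ are conjugate by parts 2 and 3 of Lemma 2.3. The two planes with the same $\nu$ are conjugate by parts 1 and 2. ∎

### 4.4 Directions When $r$ Is a Power of Two

**Proposition 4.5.** Let $r$ be a power of two and $n\ge r(k-1)+1$. Then any $A_1,\dots,A_{2r}\in\mathbb S^n_{++}$ have $k$ conjugate directions.

*Proof.* We may assume that $k\ge2$ and $n=r(k-1)+1$. The manifold $X=(\mathbb{CP}^{n-1})^k$ has complex dimension $rk(k-1)$.

Let $\mathcal H$ be the real vector bundle whose fibre at $(L_1,\dots,L_k)$ consists of the Hermitian forms on the external direct sum $L_1\oplus\dots\oplus L_k$ that vanish on each summand. Reading off the entries with $j<l$ identifies $\mathcal H$ with the sum of the line bundles of weights $\xi_j-\xi_l$, and orients it. The functions $z_j^\top A_i\bar z_l$ with $j\ne l$ define a section $\sigma$ of $\mathcal E=\mathcal H^{\oplus2r}$.

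The real rank of $\mathcal E$ equals the real dimension of $X$. Its Euler number is the coefficient of $\prod_j\xi_j^{n-1}$ in $\prod_{j<l}(\xi_j-\xi_l)^{2r}$. By Dyson's identity, this is
$$\pm\frac{(kr)!}{(r!)^k}=\pm\,k!\prod_{j=1}^k\binom{jr-1}{r-1}. \tag{6}$$
The last $\log_2r$ binary digits of $jr-1$ are ones, so each binomial coefficient is odd by Lucas's theorem. Thus (6) is not divisible by $2\cdot k!$.

Let $\Gamma$ be the group of order $2\cdot k!$ generated by the permutations of the lines and by simultaneous complex conjugation. It acts on $X$ and, by transporting forms, on $\mathcal H$. The section $\sigma$ is equivariant because the $A_i$ are real and symmetric. The action preserves the orientation of $X$, since permutations are holomorphic and the complex dimension is even. It preserves the orientation of $\mathcal E$, since the number of copies of $\mathcal H$ is even.

Suppose that every zero of $\sigma$ lies in the open set $U$ on which $\Gamma$ acts freely. Then $\sigma$ descends to a section over the manifold $U/\Gamma$ with compact zero set. Perturb it near this set so that its zeros become nondegenerate, and lift it back. The zeros of the resulting section over $X$ form orbits of $2\cdot k!$ points of equal sign. Their signed count is the Euler number, which contradicts (6).

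Some zero $(L_1,\dots,L_k)$ is therefore fixed by a nontrivial element of $\Gamma$. Its lines are orthogonal for a positive definite Hermitian form, hence distinct, so this element is not a pure permutation. Consequently, complex conjugation permutes the lines.

A line with $\bar L=L$ contains a nonzero real vector, which we select. A pair $L\ne\bar L$ is spanned by $z$ and $\bar z$, where $z^\top A_iz=0$ for all $i$. From it we select the real and imaginary parts of $z$, which are conjugate by Lemma 2.3. Vectors selected from different lines or pairs are conjugate because $\sigma$ vanishes. This gives $k$ conjugate directions. ∎

### 4.5 Main Results

**Theorem 4.6.** For all $n\ge1$ and $m\ge2$,
$$2\Big\lfloor\frac n{2r}\Big\rfloor\le N_1(n,m)\le\Big\lceil\frac nr\Big\rceil .$$
The two bounds differ by at most two. The upper bound is attained if $2r$ divides $n$ or $r$ is a power of two.

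*Proof.* The upper bound is Theorem 3.1. For the lower bound, repeat one Hessian if $m$ is odd. Let $k=\lfloor n/(2r)\rfloor$, which we may assume to be positive. Apply Proposition 4.3 with $p=2$ and $s=2r-1$, for which its hypothesis reads $n\ge2rk$.

In each of the $k$ planes, choose a basis that diagonalizes both $A_1$ and $A_{2r}$. The other forms are proportional to $A_1$ there, so we obtain $2k$ conjugate directions. The bounds coincide when $2r$ divides $n$. The remaining case is Proposition 4.5. ∎

**Theorem 4.7.** For all $m\ge2$ and $1\le p\le n$,
$$N_p(n,m)\le1+\Big\lfloor\frac{2(n-p)}{mp}\Big\rfloor .$$
If $m$ and $p$ are even, equality holds, and this number is also the exact maximum for almost every tuple of Hessians. If $m$ is odd and $n\ge2$, then
$$2\Big\lfloor\frac{n-1}{2m}\Big\rfloor\le N_2(n,m)\le1+\Big\lfloor\frac{n-2}m\Big\rfloor .$$
These two bounds differ by at most two, and they coincide when $2m$ divides $n-1$.

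*Proof.* Theorem 3.2 gives the upper bounds, both in the worst case and almost everywhere. Proposition 4.3 with $s=1$ gives the lower bound for even $m$ and $p$. Proposition 4.4 gives it for odd $m$. ∎

**Remark.** The formula $N_1=\lceil n/r\rceil$ does not hold for all $n$ and $m$. Xu [13] found six orthogonal projections $P_i$ of $\mathbb R^4$ such that the norms $\|P_ix\|$ determine every $x$ up to sign. Put $A_i=P_i+\sum_jP_j$, which is positive definite. Conjugate directions $u,v$ would satisfy $\langle u,P_iv\rangle=0$ for all $i$. Then $u+v$ and $u-v$ would give the same six norms, which is impossible. Hence $N_1(4,6)=1<2$.

## 5. Consequences for Descent Methods

Table 1 lists the fraction of the dimensions that conjugate families are guaranteed to span as $n\to\infty$. The first row is the most that the greedy arguments or the criterion from [11] quoted in Section 1 can give.

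**Table 1:** Guaranteed fraction of the dimensions.

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| Directions, earlier arguments | 1 | 1/2 | 1/3 | 1/4 | 1/4 | 1/4 | 1/7 |
| Directions, exact limit | 1 | 1/2 | 1/2 | 1/3 | 1/3 | 1/4 | 1/4 |
| Planes, exact limit | 1 | 2/3 | 1/2 | 2/5 | 1/3 | 2/7 | 1/4 |

Since $pN_p\le p+2(n-p)/m$, no fixed subspace dimension improves on the last row.

### 5.1 The Shared Curvature Model

On its search plane, SMBBMO uses the models
$$q_i(d)=\frac{\langle\nabla F_i(x),d\rangle}{\bar\alpha_i}+\frac12\|d\|_B^2 .$$
Call a plane *BB-exact* if, for some $B\in\mathbb S^n_{++}$ and some $\bar\alpha_i>0$, we have $\bar\alpha_iq_i(d)=F_i(x+d)-F_i(x)$ on it for all $i$. Equivalently, the Hessians are proportional on the plane.

**Corollary 5.1.** Every instance of (MOP) has $\lfloor(n-1)/(2r)\rfloor$ conjugate BB-exact planes. An instance with the Hessians (1) has at most one more.

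*Proof.* For existence, use Proposition 4.3 with $p=2$ and $s=m$, repeating a Hessian if $m$ is odd. Conversely, every BB-exact plane has a conjugate basis. By Theorem 3.1, the Hessians (1) allow at most $\lfloor\lceil n/r\rceil/2\rfloor\le\lfloor(n-1)/(2r)\rfloor+1$ conjugate BB-exact planes. ∎

For odd $m$, the worst-case advantage of planes over lines is therefore lost if one shared $2\times2$ matrix must describe all objectives exactly.

### 5.2 Descent Requirements

A descent method also needs each direction to decrease all objectives. For generic linear terms, this reduces the lower bound of Theorem 4.6 by at most two.

**Corollary 5.2.** Fix an instance of (MOP) with $n\ge m$ and a point $x_0$. Let
$$k=N_1(n-m+1,m)\ge2\lfloor n/(2r)\rfloor-2 .$$
For every $b$ outside a finite union of affine hyperplanes, the objectives $F_i+\langle b,\cdot\rangle$ have conjugate directions $d_0,\dots,d_{k-1}$ with the following property. For any stepsizes in $x_{j+1}=x_j+t_jd_j$, each $d_j$ is a strict descent direction for all objectives at $x_j$.

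*Proof.* The vectors $d$ for which $\langle\nabla F_i(x_0),d\rangle$ is independent of $i$ form a subspace of dimension at least $n-m+1$. Choose $k$ conjugate directions in it. For $b$ outside $k$ hyperplanes, their common slopes $\langle\nabla F_i(x_0)+b,d_j\rangle$ are nonzero. Choose the signs of the $d_j$ so that these slopes are negative. By conjugacy, steps along the other directions do not change the slopes along $d_j$. ∎

## 6. Conclusions

We determined, to within two, how many conjugate directions and conjugate planes are guaranteed for $m$ strongly convex quadratics. Asymptotically, directions span a fraction $1/\lceil m/2\rceil$ of the dimensions and planes a fraction $2/m$. By this measure, the subspace dimension used in SMBBMO is already optimal, while its shared curvature model is restrictive for odd $m$. These are limits on conjugacy, and they do not bound the convergence rate of methods that do without it.

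**Outlook.** Two questions remain open here.

- **Computation.** Our existence proofs give no efficient algorithm. We do not know whether about $2n/m$ conjugate directions can be found in polynomial time for even $m\ge4$.
- **Remaining cases.** The additive gaps in Theorems 4.6 and 4.7 are not closed. When $m\ge3$ and $p\ge3$ are both odd, we know only that the asymptotic fraction lies between $2/(m+1)$ and $2/m$.
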